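# Per-Objective Comparison Complexity of Finding a Pareto Point

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counting arguments suggest that conflicting objectives make pointwise convergence to the Pareto set easier, because the target is larger. We ask what each objective actually contributes when it has its own budget of exact comparisons. Fix $d\le N$ and consider $d$ smooth strongly convex objectives on $\mathbb R^N$ in nondegenerate conflict. With budgets $n_1\ge\dots\ge n_d$, we show that the best achievable distance to the Pareto set is $2^{-(1+o(1))\Phi}$, where

$$\Phi=\frac{n_1}{N}+\frac{n_2}{N(N-1)}+\frac{n_3}{(N-1)(N-2)}+\dots+\frac{n_d}{(N+2-d)(N+1-d)}.$$

The lower bound holds for randomized algorithms, already on sphere functions, and the matching algorithm is deterministic. In particular, precision $\varepsilon$ costs $(N+o(1))\log_2(1/\varepsilon)$ comparisons in total, whatever $d$ is. The previously proposed coefficient $N+1-d$ turns out to be the cost per objective when all budgets are equal.

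## Categories and Subject Descriptors

G.1.6 [**Optimization**]: Convex programming

## General Terms

Theory

## 1. INTRODUCTION

An algorithm which only compares fitness values receives few bits per iteration, and this limits its convergence rate [13, 4]. Teytaud [12] applied this principle to $d$ sphere functions in dimension $N$, following the model of [2]. For convergence to a single Pareto point, he obtained a lower bound of order $(N+1-d)\log(1/\varepsilon)$ and proposed a matching algorithm. He concluded that more conflict means a cheaper problem.

The number $N+1-d$ is the codimension of the Pareto set, so it measures how many digits are needed to *describe* a Pareto point. However, none of the objectives knows where that set is. We therefore ask: **if objective $j$ may be compared $n_j$ times, how close to the Pareto set can one get?** The answer is the formula in the abstract. It shows that conflict can spread the work among the objectives, but never reduces the total at leading order. This corrects the pointwise upper bound of [12] (Section 4.1).

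Separate budgets are studied in heterogeneous multiobjective optimization [1], mostly experimentally. Comparison-based complexity for one objective is treated in [5, 15, 10], first-order multiobjective complexity in [11], and the benefit of additional objectives in bandit problems in [14]. In economics, [7] measures the messages needed to verify efficiency, and [8] shows that finding an efficient allocation requires finding supporting prices. Our lower bound is close to these in spirit. To our knowledge, none of these works determines the trade-off between the budgets.

Section 2 defines the model. Section 3 bounds the price of each Pareto point, objective by objective. Section 4 derives lower bounds for budgets and for evolution strategies. Section 5 gives the matching algorithm, and Section 6 discusses limitations.

## 2. COMPARISON-BASED ALGORITHMS WITH SEPARATE BUDGETS

Fix $1\le d\le N$ and $\kappa\ge2$. Logarithms are in base 2, $\log^+=\max(\log,0)$, and $\varepsilon=2^{-L}$ with $L\ge2$ an integer. The class $\mathcal F_\kappa$ consists of the tuples $f=(f_1,\dots,f_d)$ of $C^2$ functions on $\mathbb R^N$ with two properties.

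- **(A1) Regularity.** $I\preceq\nabla^2f_j\preceq\kappa I$, the Hessians are $\kappa$-Lipschitz, and the minimizer $c_j$ of $f_j$ has norm at most $\kappa$.
- **(A2) Nondegenerate conflict.** For every $i$ and every $b=(b_j)_{j\ne i}$, we have $\|\sum_{j\ne i}b_j\nabla f_j(c_i)\|\ge\|b\|/\kappa$.

For spheres $f_j(x)=\frac12\|x-c_j\|^2$, (A2) is a quantitative form of affine independence of the centers.

For a probability vector $\alpha$, let $x(\alpha)$ minimize $\sum_j\alpha_jf_j$. The Pareto set $P(f)$ is the set of all the points $x(\alpha)$ [6]. By (A1),

$$\|x-x(\alpha)\|\le\Big\|\sum_j\alpha_j\nabla f_j(x)\Big\|\le\kappa\|x-x(\alpha)\|.\tag{1}$$

For $0<\beta\le1/d$, we call $P_\beta(f)=\{x(\alpha):\min_j\alpha_j\ge\beta\}$ the set of *compromises*.

A *comparison on $f_j$* asks whether $f_j(x)<f_j(y)$, for two chosen points of $\mathbb R^N$. An algorithm makes comparisons adaptively and then outputs a point $p$. Its choices are measurable functions of a random seed and of the previous answers. We write $T_j$ for its number of comparisons on $f_j$, and $T=(T_1,\dots,T_d)$.

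For $n\in\mathbb R_+^d$, sort the coordinates so that $n_1\ge\dots\ge n_d$, put $n_{d+1}=0$, and define

$$\Phi(n)=\sum_{k=1}^d\frac{n_k-n_{k+1}}{N+1-k}.\tag{2}$$

Summation by parts gives the expression in the abstract.

Finally, extend any $\sigma\in[\varepsilon,1]^d$ by $\sigma_l=\varepsilon$ for $d<l\le N+1$, and define

$$B_j(\sigma)=\sum_{l=1}^{N+1}\log^+\frac{\sigma_j}{\sigma_l}\qquad(1\le j\le d).\tag{3}$$

**Lemma 1.** *The function $\Phi$ is nondecreasing in each coordinate, and $\Phi(n+t\mathbf 1)\le\Phi(n)+t$ for $t\ge0$. Moreover,*

$$N\Phi(n)\le\sum_jn_j,\qquad(N+1-d)\Phi(n)\le\max_jn_j,\qquad\Phi(B(\sigma))=\log\frac{\max_j\sigma_j}{\varepsilon}.$$

**Proof:** The sorted coordinates have positive coefficients in $\Phi$, and these add up to $1/(N+1-d)\le1$. This gives the first two claims and the second inequality. For the first inequality, use $\sum_jn_j=\sum_kk(n_k-n_{k+1})$ and $k(N+1-k)\ge N$.

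For the identity, sort $\sigma$ in decreasing order and put $B_{d+1}=0$. Then $B_k-B_{k+1}=(N+1-k)\log(\sigma_k/\sigma_{k+1})$, so Eq. 2 telescopes. □

## 3. COMPLEXITY LOWER BOUNDS

Take any $f$ satisfying (A1) and any $0<\rho\le1$. Draw $a_1,\dots,a_d$ independently and uniformly from the ball of radius $\rho$, and put

$$f^a_j(x)=f_j(x)-\langle a_j,x\rangle.$$

We write $x^a(\alpha)$ for the corresponding Pareto points. In Sections 3 and 4, algorithms run on $f^a$, probabilities are over $a$ and the seed, and constants $C$ depend on $N,d,\kappa,\rho$.

If $f$ consists of the spheres centered at $d$ standard basis vectors and $\rho=1/(4\sqrt d)$, then every $f^a$ is a tuple of spheres in $\mathcal F_2$, up to additive constants. Our bounds therefore apply to the worst case over $\mathcal F_\kappa$.

Let $\alpha\vee\varepsilon$ have coordinates $\max(\alpha_l,\varepsilon)$. The next theorem says that approaching $x^a(\alpha)$ costs about $B_j(\alpha\vee\varepsilon)$ comparisons on $f_j$, even when the algorithm is free to choose $\alpha$.

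**THEOREM 1 (PRICE OF A PARETO POINT).** *For every algorithm and every $t\ge0$, the probability that there exist $\alpha$ and $j$ with*

$$\|p-x^a(\alpha)\|\le\varepsilon\qquad\text{and}\qquad T_j\le B_j(\alpha\vee\varepsilon)-t$$

*is at most $CL^d2^{-t}$.*

Call $\sigma\in\{1,\frac12,\dots,2^{-L}\}^d$ a *scale*. We say that $\alpha$ has scale $\sigma$ if $\sigma_l/2\le\max(\alpha_l,\varepsilon)\le\sigma_l$ for all $l\le d$. Every $\alpha$ has a scale $\sigma$, and then $|B_j(\alpha\vee\varepsilon)-B_j(\sigma)|\le N$. Let $G_\sigma(p)$ be the closed set of those $a$ for which $\|p-x^a(\alpha)\|\le\varepsilon$ for some $\alpha$ of scale $\sigma$.

**Lemma 2.** *Fix $p$, $\sigma$, $j$ and $(a_l)_{l\ne j}$. The probability over $a_j$ that $a\in G_\sigma(p)$ is at most $C2^{-B_j(\sigma)}$.*

**Proof:** If $\sigma_j\le2\varepsilon$, then $B_j(\sigma)\le N$ and the claim is trivial. Otherwise every $\alpha$ of scale $\sigma$ has $\alpha_j\ge\sigma_j/2$.

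By Eq. 1 at the origin, all Pareto points have norm at most $\kappa^2+1$. We may thus assume $\|p\|\le C$, so that the fixed vectors $v_l=\nabla f_l(p)-a_l$, $l\neq j$, have norm at most $C$. If $a\in G_\sigma(p)$, Eq. 1 gives

$$a_j-\nabla f_j(p)=\frac1{\alpha_j}\Big(\sum_{l\le d,\ l\ne j}\alpha_lv_l+e\Big),\qquad\|e\|\le\kappa\varepsilon.\tag{4}$$

List the $N$ indices of $\{1,\dots,N+1\}\setminus\{j\}$ as $l_1,\dots,l_N$ by decreasing $\sigma_l$, with the indices above $d$ last. Choose an orthonormal basis whose first $i$ vectors span a space containing $v_{l_i}$, for each $i<d$.

In this basis, coordinate $i$ of Eq. 4 involves only $e$ and the vectors $v_{l_h}$ with $i\le h<d$. Its absolute value is therefore at most $C\sigma_{l_i}/\sigma_j$. It also lies in a fixed interval of length $2\rho$. Hence $a_j$ belongs to a fixed box of volume at most

$$C\prod_{i=1}^N\min(1,\sigma_{l_i}/\sigma_j)=C2^{-B_j(\sigma)}.\qquad\square$$

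**Proof of Theorem 1:** Fix $\sigma$, $j$, the seed and $(a_l)_{l\ne j}$. The run is now determined by the answers on $f_j$ alone, and the answer sequences of complete runs form a prefix-free set. At most $2^{B_j(\sigma)+N-t}$ of them have length at most $B_j(\sigma)+N-t$.

Each such sequence yields one output $p$. By Lemma 2, the union of the corresponding events $a\in G_\sigma(p)$ has probability at most $C2^{-t}$. Sum over the $d(L+1)^d$ choices of $j$ and $\sigma$. □

This is the counting argument of [13], applied to one objective while the others are frozen. It remains valid for arbitrary yes/no questions about one objective at a time. A third answer for ties would change nothing, since a tie between distinct points has probability zero.

## 4. CONSEQUENCES FOR POINTWISE CONVERGENCE

Section 4.1 counts comparisons. Section 4.2 counts iterations of evolution strategies, in which one selection may depend on all the objectives.

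### 4.1 Lower bound on the budgets

**Corollary 1.** *For every algorithm and every $t\ge0$,*

$$\Pr\big[\operatorname{dist}(p,P(f^a))\le\varepsilon\ \text{ and }\ \Phi(T)\le L-t\big]\le CL^d2^{-t}.$$

**Proof:** Suppose that $\|p-x^a(\alpha)\|\le\varepsilon$ and that $T_j>B_j(\alpha\vee\varepsilon)-t'$ for all $j$. Since $\max_j\alpha_j\ge1/d$, Lemma 1 gives $\Phi(T)>L-\log d-t'$. Apply Theorem 1 with $t'=t-\log d$. If $t<\log d$, the claim is trivial. □

By Lemma 1, success with probability $1/2$ thus requires a total budget of $NL-O(\log L)$. For a compromise, $B_j(\alpha\vee\varepsilon)\ge(N+1-d)(L+\log\beta)$, so Theorem 1 requires a budget of $(N+1-d)L-O(\log L)$ on *each* objective. Table 1 collects these bounds.

| Target and cost | Lower bound from [12] | This paper |
|---|---|---|
| Any Pareto point, all comparisons | $N+1-d$ | $N$ |
| Any Pareto point, largest $T_j$ | $(N+1-d)/d$ | $N+1-d$ |
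| A compromise, all comparisons | $N+1-d$ | $d(N+1-d)$ |

**Table 1: Coefficients of $\log(1/\varepsilon)$ on $\mathcal F_\kappa$. The middle column is up to constant factors. In the last column, the first two entries are exact. The third is attained within a factor $1+\eta$ when $\beta$ is small enough in terms of $\eta$ (Corollary 2).**

The pointwise model of [12] places the centers far outside the search domain, and asks for a Pareto point inside it. When the relative boundary of the simplex of centers stays away from the domain, every such point is a compromise for some fixed $\beta$. The last row then applies.

Proposition 2 of [12] claims runtime $O((N+1-d)\log(1/\varepsilon))$ in that model, by optimizing $f_1$ in a subspace chosen once and for all. Taking $d=N$ shows that this cannot hold for the number of comparisons with a constant independent of the dimension. The difficulty is that the optimum of $f_1$ in a fixed subspace is in general not Pareto optimal.

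### 4.2 Lower bound on the number of iterations

In the $(\mu,\lambda)$ and $(\mu+\lambda)$ strategies of [12], each iteration submits at most $\mu+\lambda$ points to a selection step. This step has at most $K$ possible outcomes, where $K\ge2$ is the branching factor. The seed and the past outcomes determine the next points and the proposal.

We call the selection *rank-based* if it depends on $f$ only through the $d$ rankings of the submitted points. This covers Pareto dominance and nondominated sorting, but not crowding distances or hypervolume contributions.

**THEOREM 2 (RANK-BASED STRATEGIES).** *Suppose that after $m$ iterations, the proposal of a rank-based strategy is within $\varepsilon$ of $P(f^a)$ with probability at least $1/2$. Then*

$$m\log K\ge NL-O(\log L).$$

*If the target is $P_\beta(f^a)$, then $m\log K\ge d(N+1-d)L-O(\log L)$. The constants may also depend on $\mu,\lambda,\beta$.*

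**Proof:** We may assume $m\le N^2L$. Fix the seed. There are at most $K^m$ histories of outcomes, and each determines all the submitted points.

Given a history, the rankings for $f_j$ are determined by the position of $a_j$ relative to $O(L)$ hyperplanes. These cut $\mathbb R^N$ into $O(L^N)$ cells. (Sign patterns are used similarly in [4].) Up to a null set, the space of perturbations is therefore partitioned into $Z=O(K^mL^{Nd})$ products $R=R_1\times\dots\times R_d$, each with a constant proposal $p_R$.

Fix a scale $\sigma$ and let $S=\sum_jB_j(\sigma)$. By Lemma 2 and Fubini's theorem, for each $j$,

$$\Pr[R\cap G_\sigma(p_R)]\le C2^{-B_j(\sigma)}\prod_{i\ne j}\Pr[a_i\in R_i].$$

The geometric mean of these $d$ bounds is $C2^{-S/d}\Pr[R]^{1-1/d}$. By Hölder's inequality, the sum over $R$ is at most $C(Z2^{-S})^{1/d}$.

For the scale of any $\alpha$, Lemma 1 gives $S\ge N(L-\log d)$. For a compromise, $S\ge d(N+1-d)(L+\log\beta)$. Sum over the at most $(L+1)^d$ relevant scales, average over the seed, and take logarithms. □

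For rank-based selection, $N$ thus replaces $N+1-d$ throughout the first row of Table 1 in [12].

## 5. MATCHING UPPER BOUNDS

**THEOREM 3 (UPPER BOUND).** *For every $0<\eta\le1/2$, there is $A=A(N,d,\kappa,\eta)$ with the following property. For all budgets $n\in\mathbb N^d$, some deterministic algorithm satisfies, on every $f\in\mathcal F_\kappa$,*

$$T_j\le n_j\ \text{ for all }j,\qquad\operatorname{dist}(p,P(f))\le A\,2^{-(1-\eta)\Phi(n)}.$$

The algorithm brings in the objectives one at a time. In phase $k$, it optimizes $f_1$ along a subspace of dimension $N+1-k$. Meanwhile it keeps turning this subspace so that it stays orthogonal to the gradients of $f_2,\dots,f_k$. One more bit of precision then costs about $N+1-k$ comparisons on each of $f_1,\dots,f_k$, as Eq. 2 requires.

Optimizing in a subspace is the idea of [12]. Adjusting a subspace until it is tangent to several level sets is the principle of constraint proposal methods in negotiation [3]. The new point is a schedule of scales under which asymptotically no comparison is wasted.

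Let $\theta=2^{-\ell}$ and $q=\theta^{1-\eta}$. In this section, constants in $O(\cdot)$ depend only on $N,d,\kappa$, whereas $A$ may also depend on $\theta$ and $\eta$. The integer $\ell$ is chosen last. It is large enough that each $O(\theta)$ below is at most $q$, and each $O(q)$ is as small as needed. We write $\Pi_U$ for the orthogonal projection onto a subspace $U$.

### 5.1 Elementary steps

We use three standard tools; see [15, 10] for similar ones.

**Sign tests.** Comparing $f_j(x+hu)$ with $f_j(x)$ gives the sign of $\langle u,\nabla f_j(x)\rangle+e$, where $|e|\le\kappa h\|u\|^2/2$. We always choose $h$ so that $e$ is below the tolerance in use.

**Bisection.** Suppose $|t^*|\le R$, and suppose that we can test the sign of $t-t^*+e(t)$, where $|e(t)|\le\zeta$. Then $\ell$ bisection steps return $\hat t\in[-R,R]$ with $|\hat t-t^*|\le\theta R+\zeta$. Indeed, $t^*$ always stays within $\zeta$ of the current interval.

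**Directions.** Suppose $\|\Pi_U\nabla f_j(x)\|\ge1/(2\kappa)$, and let $\nu$ be this projection normalized. Test the sign of $\langle u,\nu\rangle$, with tolerance $\theta$, for all $u$ in a $\theta$-net of the unit sphere of $U$. This takes at most $A$ comparisons. Any unit vector $w\in U$ consistent with the answers, to the same tolerance, satisfies $\|w-\nu\|\le4\theta$. Otherwise a net point closest to $(w-\nu)/\|w-\nu\|$ would distinguish $w$ from $\nu$.

The next two lemmas implement conjugate directions [9] without wasting comparisons. Let $H=\nabla^2f_1(c_1)$.

**Lemma 3.** *At most $A$ comparisons on $f_1$ give a point $x_0$ with $\|\nabla f_1(x_0)\|\le\theta^3$, and a symmetric matrix $\hat H$ such that, for all unit vectors $u,v$,*

$$u^\top\hat Hv=0\quad\Longrightarrow\quad u^\top Hv=O(\theta).$$

**Proof:** Let $x_0$ be the best point of a $\xi$-net of the ball of radius $\kappa$. By (A1), $\|x_0-c_1\|\le\sqrt\kappa\,\xi$. Taking $\xi=\theta^3\kappa^{-3/2}$ gives the first claim.

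For unit vectors $u,v$, put $\psi_H(u,v)=u^\top Hv/v^\top Hv\in[-\kappa,\kappa]$. Since the Hessian is Lipschitz, for $|t|\le\kappa$ we have

$$\langle v,\nabla f_1(x_0+\theta(tv-u))\rangle=\theta\,v^\top Hv\,\big(t-\psi_H(u,v)+O(\theta)\big).$$

Bisection thus estimates $\psi_H(u,v)$ within a known error $O(\theta)$. Do this for all pairs from a $\theta$-net of the sphere. Choose any $\hat H$ with $I\preceq\hat H\preceq\kappa I$ that fits all the estimates within this error; $H$ itself is such a matrix. Both $\psi_H$ and $\psi_{\hat H}$ are $O(1)$-Lipschitz, so they differ by $O(\theta)$ everywhere. □

**Lemma 4.** *Given $x$, a subspace $U$ of dimension $r$ and $D>0$, a procedure $\mathrm{Search}(x,U,D)$ makes $r\ell$ comparisons on $f_1$ and returns $x+z$, with $z\in U$ and $\|z\|\le\sqrt ND$. If $\|x-c_1\|\le\theta$ and $\|\Pi_U\nabla f_1(x)\|\le D\le\theta$, then*

$$\|\Pi_U\nabla f_1(x+z)\|=O(\theta D).$$

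**Proof:** Take an orthonormal basis $v_1,\dots,v_r$ of $U$ that diagonalizes the restriction of $\hat H$. For each $i$, bisect on $[-D,D]$ using the sign of $\langle v_i,\nabla f_1(x+tv_i)\rangle$, obtaining $\hat t_i$. Put $z=\sum_i\hat t_iv_i$.

Under the hypotheses, $\nabla f_1(x+y)=\nabla f_1(x)+Hy+O(\theta D)$ whenever $\|y\|\le\sqrt ND$. The numbers $t_i^*=-\langle v_i,\nabla f_1(x)\rangle/v_i^\top Hv_i$ lie in $[-D,D]$, so $\hat t_i=t_i^*+O(\theta D)$. By Lemma 3,

$$\langle v_i,\nabla f_1(x+z)\rangle=v_i^\top Hv_i(\hat t_i-t_i^*)+\sum_{h\ne i}\hat t_h\,v_i^\top Hv_h+O(\theta D)=O(\theta D).\qquad\square$$

### 5.2 The algorithm

Put

$$\gamma=\frac1{4\kappa},\qquad\Gamma=1+\kappa\big(1+\sqrt N(\kappa+1)\big),\qquad\Lambda=2\sqrt N\Big(1+\frac{d\Gamma}{\gamma}\Big).$$

We write $g_j=\nabla f_j(x)$ for the gradients at the current point.

---

**Algorithm 1.** Convergence to one Pareto point, with phase lengths $M_1,\dots,M_d\ge5$.

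**Initialization:** apply Lemma 3. Set $x\leftarrow x_0$, $U\leftarrow\mathbb R^N$, $\delta\leftarrow\theta^3$, $\sigma_1\leftarrow1$.

**for** $k=1,\dots,d$ **do**

- **Entry step** (only if $k\ge2$):
  1. Set $\sigma_k\leftarrow\delta/\theta$.
  2. Let the unit vector $w_k\in U$ estimate the direction of $\Pi_Ug_k$.
  3. Set $U\leftarrow U\cap w_k^\perp$.
  4. Set $x\leftarrow\mathrm{Search}(x-\sigma_kw_k,\,U,\,(\kappa+1)\sigma_k)$ and $\delta\leftarrow q\sigma_k$.
- **Refinement step** (repeat $M_k$ times):
  1. Take an orthonormal basis $(u_i)$ of $U$.
  2. For each $i$ and each $2\le j\le k$, make $\ell$ bisection steps on $|t|\le\delta/(\gamma\sigma_j)$, using the sign of $\langle tw_j-u_i,g_j\rangle$. Call the result $\hat\tau_{ij}$.
  3. Let $U$ be the span of the vectors $u_i'=u_i-\sum_{j=2}^k\hat\tau_{ij}w_j$.
  4. Set $x\leftarrow\mathrm{Search}(x,U,\Lambda\delta)$ and $\delta\leftarrow q\delta$.

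**Output** $p=x$.

---

**Proposition 1.** *Let $f\in\mathcal F_\kappa$. Algorithm 1 satisfies*

$$T_j\le A+\ell\sum_{k\ge j}(N+1-k)M_k.$$

*Moreover, $\|p-x(\alpha)\|\le Aq^{M_1+\dots+M_d}$ for some $\alpha$ with $\sigma_j=O(\alpha_j)$ for all $j$.*

**Proof:** We first record the sizes of the moves, then prove two invariants, and finally construct $\alpha$.

*Sizes of the moves.* Since $q^6\le\theta^3$ and $M_k\ge5$, we have

$$\sigma_{k+1}\le\theta^2\sigma_k.\tag{5}$$

During the refinements of phase $k$, $\delta$ decreases geometrically and is at most $q\sigma_k$. A bisection always returns a point of its search interval. So, whatever the answers are, an entry moves $x$ by $O(\sigma_k)$, while a refinement moves $x$ by $O(\delta)$ and changes $\Pi_U$ by $O(\delta/\sigma_k)$. Summing gives three facts.

- **(a)** The point $x$ stays within $O(\theta^2)$ of $c_1$. In particular, all the $g_j$ are $O(1)$.
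- **(b)** After the entry step of phase $j$, the point $x$ moves by $O(q\sigma_j)$ in total.
- **(c)** In phase $k$, $\dim U=N+1-k$. The vectors $w_2,\dots,w_k$, together with an orthonormal basis of $U$, have Gram matrix $I+O(q)$.

For (c), note that $U\perp w_j$ just after the entry of $j$. From then on, $U$ only shrinks or turns, by $O(q)$ in total, and each later $w_k$ is chosen in $U$.

The bound on $T_j$ follows from these dimensions. Also, every call to Search has $D\le\theta$ and starts within $\theta$ of $c_1$.

*Invariants.* We claim that after each step of phase $k$,

$$\|\Pi_Ug_j\|\le\delta/\sigma_j\qquad(1\le j\le k),\tag{6}$$

and that for $2\le j\le k$,

$$\langle w_j,g_j\rangle\ge\gamma,\qquad\frac{\sigma_j}2\le-\langle w_j,g_1\rangle\le\Gamma\sigma_j,\qquad|\langle w_j,g_i\rangle|\le2\theta\frac{\sigma_j}{\sigma_i}\quad(2\le i<j).\tag{7}$$

They hold after initialization, by Lemma 3. We will show that each step preserves Eq. 6, and that the entry of $k$ establishes Eq. 7 for $j=k$ for the rest of the run.

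*Entry step.* Let $U,g_j$ denote the values before the step, and $U^+,g_j^+$ those after it. Before the step, $\delta=\theta\sigma_k$.

The subspace $U$ has codimension $k-2$, so some combination $\sum_{j=2}^kb_jg_j$ with $\|b\|=1$ lies in $U$. By (A2), fact (a) and Eq. 6,

$$\frac1\kappa-O(\theta)\le\Big\|\sum_{j=2}^kb_j\Pi_Ug_j\Big\|\le\|\Pi_Ug_k\|+O(q).$$

Thus $\|\Pi_Ug_k\|\ge1/(2\kappa)$, and the direction estimate applies. It gives $\langle w_k,g_k\rangle\ge1/(3\kappa)$ and $\|\Pi_{U^+}g_k\|=O(\theta)$.

At the point $x-\sigma_kw_k$, the gradient of $f_1$ has projection on $U^+$ of norm at most $(\kappa+1)\sigma_k$. Lemma 4 therefore gives $\|\Pi_{U^+}g_1^+\|=O(\theta\sigma_k)$.

The other gradients change by $O(\sigma_k)$. Since $\sigma_j\le\theta^2$ for $j\ge2$, we get $\|\Pi_{U^+}g_j^+\|=O(\theta\sigma_k/\sigma_j)$ for all $j\le k$. This proves Eq. 6 with the new value $\delta=q\sigma_k$.

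We turn to Eq. 7 for $j=k$. Before the step, $\langle w_k,g_k\rangle\ge1/(3\kappa)$, and Eq. 6 gives $|\langle w_k,g_i\rangle|\le\theta\sigma_k/\sigma_i$ for $i<k$. By (b), all gradients change by $O(\sigma_k)$ from then until the end of the run. Since $\theta\sigma_k/\sigma_i\ge\sigma_k/\theta$ for $i\ge2$, the first and third parts of Eq. 7 hold forever.

For the second part, write the displacement as $y=-\sigma_kw_k+z$, with $z\in U^+$. Then $y\in U$ and $\sigma_k\le\|y\|\le(\Gamma-1)\sigma_k/\kappa$. Strong convexity gives

$$\sigma_k^2\le\langle y,g_1^+-g_1\rangle=-\sigma_k\langle w_k,g_1^+\rangle+\langle z,g_1^+\rangle-\langle y,g_1\rangle=-\sigma_k\langle w_k,g_1^+\rangle+O(\theta\sigma_k^2).$$

Together with $\|g_1^+-g_1\|\le\kappa\|y\|$, this yields

$$(1-O(\theta))\sigma_k\le-\langle w_k,g_1^+\rangle\le(\Gamma-1+\theta)\sigma_k.$$

By (b), later changes are $O(q\sigma_k)$, so the second part also holds forever.

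*Refinement step.* Put $\tau_{ij}=\langle u_i,g_j\rangle/\langle w_j,g_j\rangle$. By Eqs. 6 and 7, this number lies in the search interval. Hence $\hat\tau_{ij}-\tau_{ij}=O(\theta\delta/\sigma_j)$. For $2\le h\le k$,

$$\langle u_i',g_h\rangle=(\tau_{ih}-\hat\tau_{ih})\langle w_h,g_h\rangle-\sum_{h<j\le k}\hat\tau_{ij}\langle w_j,g_h\rangle-\sum_{2\le j<h}\hat\tau_{ij}\langle w_j,g_h\rangle.$$

All three terms are $O(\theta\delta/\sigma_h)$. For the second, use $\hat\tau_{ij}=O(\delta/\sigma_j)$ and the third part of Eq. 7. For the third, use the same bound on $\hat\tau_{ij}$ and Eq. 5.

For $f_1$, Eqs. 6 and 7 give $|\langle u_i',g_1\rangle|\le(1+d\Gamma/\gamma)\delta$.

The $u_i'$ are within $O(q)$ of an orthonormal family. Their span $U'$ therefore satisfies $\|\Pi_{U'}v\|\le2\sqrt N\max_i|\langle u_i',v\rangle|$ for all $v$. So Lemma 4 applies with $D=\Lambda\delta$, and it reduces the projected gradient of $f_1$ to $O(\theta\delta)$.

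This move changes $g_h$ by $O(\delta)=O(\theta\delta/\sigma_h)$ for $h\ge2$. Thus Eq. 6 holds with $q\delta$ in place of $\delta$.

*The weights.* In the final state, consider the linear system

$$\sum_{i=2}^d\frac{\sigma_i}{\sigma_j}\langle w_j,g_i\rangle\,s_i=-\frac{\langle w_j,g_1\rangle}{\sigma_j}\qquad(2\le j\le d).$$

By Eqs. 5 and 7, its diagonal entries lie between $\gamma$ and $O(1)$, and its other entries are $O(\theta)$. Its right-hand sides lie in $[1/2,\Gamma]$. It therefore has a solution whose coordinates lie between two positive constants.

Put $s_1=1$ and $G=\sum_{i=1}^d\sigma_is_ig_i$. Then $G$ is orthogonal to $w_2,\dots,w_d$, and $\|\Pi_UG\|=O(\delta)$ by Eq. 6. Fact (c) gives $\|G\|=O(\delta)$.

Let $\alpha$ be proportional to $(\sigma_is_i)_i$. The normalizing sum lies between $1$ and $O(1)$, so $\sigma_j=O(\alpha_j)$, and Eq. 1 gives $\|p-x(\alpha)\|=O(\delta)$. Finally, $\delta=\theta^3(q/\theta)^{d-1}q^{M_1+\dots+M_d}$. □

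### 5.3 Spending the budgets

**Proof of Theorem 3:** Sort the objectives by decreasing budget. Let $A_1=A+5\ell Nd$, where $A$ is large enough for Proposition 1 to hold with any number of objectives up to $d$. Put $n_j'=\max(n_j-A_1,0)$ and $n'_{d+1}=0$. Let $d'$ be the number of objectives with $n_j\ge A_1$.

If $d'=0$, output the origin. This suffices because $\Phi(n)\le A_1$ and $\|c_1\|\le\kappa$.

Otherwise, run Algorithm 1 on the first $d'$ objectives. They satisfy (A1) and (A2), and their Pareto points belong to $P(f)$. Take

$$M_k=5+\Big\lfloor\frac{n_k'-n_{k+1}'}{\ell(N+1-k)}\Big\rfloor.$$

Proposition 1 gives $T_j\le A_1+n_j'=n_j$ for $j\le d'$. By Lemma 1, $\ell\sum_kM_k\ge\Phi(n')\ge\Phi(n)-A_1$. Since $q=2^{-(1-\eta)\ell}$, the error bound follows. □

**Corollary 2.** *Fix $d\le N$ and $\kappa\ge2$. Consider algorithms that succeed with probability at least $1/2$ on every $f\in\mathcal F_\kappa$, with costs counted in the worst case.*

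1. *With budgets $n$, the optimal distance to the Pareto set is $2^{-(1+o(1))\Phi(n)}$ as $\max_jn_j\to\infty$.*
2. *For precision $2^{-L}$, the optimal value of $\sum_jT_j$ is $(N+o(1))L$, and that of $\max_jT_j$ is $(N+1-d+o(1))L$.*
3. *Approaching $P_\beta$ within $2^{-L}$ requires $(N+1-d)L-O(\log L)$ comparisons on each objective. For every $\eta>0$, there is $\beta>0$ for which $(1+\eta)(N+1-d)L+O_\eta(1)$ comparisons on each objective suffice.*

**Proof:** The lower bounds follow from Section 4.1 and Lemma 1. The upper bounds in 1 and 2 follow from Theorem 3, using a single positive budget for the sum and equal budgets for the maximum.

For 3, apply Proposition 1 with $M_1=\dots=M_{d-1}=5$ and $M_d$ large. All the $\sigma_j$, and hence all the weights, are then bounded below independently of $L$. □

## 6. CONCLUSIONS AND DISCUSSION

For smooth strongly convex objectives in nondegenerate conflict, the function $\Phi$ gives the leading order of pointwise convergence for every allocation of comparisons. If all comparisons draw on one common budget, nothing is asymptotically better than optimizing a single objective. If each objective has its own equal budget, conflict accelerates convergence by the factor $N/(N+1-d)$.

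The returns are increasing. With $N=10$ and $n$ comparisons per objective, one objective yields about $n/10$ bits of precision, nine yield $n/2$, and ten yield $n$.

Partial cooperation can also be wasteful. At leading order, $NL$ comparisons on $f_1$ give $L$ bits, and so do $NL$ comparisons on $f_2$. Splitting them equally gives only $NL/(2N-2)$ bits. For $d\ge2$ and $N\ge3$, the set of sufficient budgets is therefore not convex.

These results are asymptotic in the precision, with $N$, $d$ and $\kappa$ fixed. Algorithm 1 uses exact arithmetic and unconstrained queries, its constant $A$ is large, and it has not been tested. Its output lies in a small neighborhood of one individual optimum, so it does not serve a user who prescribes the weights.

Three questions remain open:

- Does the exponent $\Phi$ survive without (A2)? Only our upper bound uses this assumption.
- Is the optimal number of bits within $O(\log\Phi)$ of $\Phi$? Corollary 1 gives one of the two inequalities.
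- What replaces $\Phi$ when comparisons are noisy?
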